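\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\Sric{S_{ric}}
\def\xu{\xi_{uric}}
\def\xl{\xi_{lric}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Bounds on restricted isometry constants of fast random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stojnic bounded the upper and lower restricted isometry constants of an $m\times n$ Gaussian matrix when the sparsity $k$ and both dimensions are proportional. We extend both bounds, with no loss, to a family that contains the Gaussian matrix as well as matrices that can be applied to a vector in $O(n\log^6n)$ operations. Every member of the family has the same two constants as a Gaussian matrix, up to $o(\sqrt m)$, whenever $k\log(en/k)=O(m)$. In particular, restricted isometries with the optimal order of rows and near-linear multiplication time exist at every sparsity. For an extra factor $\log\log n$ in time, we obtain matrices that improve strictly on both bounds throughout the proportional regime. They also improve strictly on the true Gaussian constants.
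\end{abstract}

\noindent{\bf Index Terms: restricted isometry constants; compressed sensing; fast transforms; universality.}

\section{Introduction}

Suppose that $\tilde x\in\R^n$ has at most $k$ nonzero entries and that we observe $y=A\tilde x$, where $A$ is an $m\times n$ matrix with $m<n$. A standard way to recover $\tilde x$ is to minimize $\|x\|_1$ subject to $Ax=y$. The analysis of this program in \cite{CRT,CT} rests on how much $A$ distorts sparse vectors. Write $\|\cdot\|$ for the Euclidean and operator norms and $\Sric$ for the set of unit vectors with at most $k$ nonzero entries. The upper and lower restricted isometry constants are
\[
\xu(A)=\max_{x\in\Sric}\|Ax\|,\qquad \xl(A)=\min_{x\in\Sric}\|Ax\|.
\]
Throughout, $G$ is an $m\times n$ matrix of independent standard normals. The \emph{linear regime} is $m/n\to\alpha$, $k/n\to\beta$ with $0<\beta<\alpha<1$.

Improving the union bounds of \cite{BCT,BT}, Stojnic \cite{Sto} obtained the following estimates in the linear regime. For $c>0$ and a standard normal $g_0$, put $\gamma_\pm=(c\pm\sqrt{c^2+4\alpha})/4$ and
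\begin{align*}
I(c)&=\inf_{\gamma>c/2,\ \nu\ge0}\Big\{\nu\beta+\gamma+\frac1c\log Ee^{c(g_0^2/(4\gamma)-\nu)_+}\Big\},\\
\xi^\pm(c)&=\pm\frac1{\sqrt\alpha}\Big(-\frac c2+I(c)+\gamma_\pm-\frac{\alpha}{2c}\log\Big(1-\frac{c}{2\gamma_\pm}\Big)\Big).
\end{align*}
Lemmas 3 and 6 of \cite{Sto}, which come from the comparison inequalities of \cite{Gor}, and the computations in its Sections 3.1 and 5.1 give
\begin{equation}\label{eq:mgf}
\begin{split}
\limsup\tfrac1n\log Ee^{c\sqrt n\,\xu(G)}&\le c\sqrt\alpha\,\xi^+(c),\\
\limsup\tfrac1n\log Ee^{-c\sqrt n\,\xl(G)}&\le -c\sqrt\alpha\,\xi^-(c).
\end{split}
\end{equation}
Jensen's inequality then yields the two main theorems of that paper:
\begin{equation}\label{eq:sto}
\limsup\frac{E\xu(G)}{\sqrt m}\le\inf_{c>0}\xi^+(c),\qquad
\liminf\frac{E\xl(G)}{\sqrt m}\ge\sup_{c>0}\xi^-(c).
\end{equation}
By concentration, the same bounds hold in probability.

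Later work on sharp constants includes the replica predictions of \cite{SK}, the converse estimates of \cite{LXG}, the limits for fixed $k$ in \cite{DJPY}, and the exponential rate of $\xl$ at $k=m$ in \cite{Shm}. Oymak and Tropp \cite{OT} proved universality results for restricted minimum singular values. All of these concern dense matrices with independent entries, which cost $mn$ operations to apply.

Much less is known for matrices with fast multiplication. The guarantees for subsampled Fourier matrices \cite{RV,HR}, partial circulant matrices \cite{KMR} and their variants \cite{NPW,ORS} need more rows than a Gaussian matrix by logarithmic factors, so they say nothing in the linear regime. The constructions of \cite{AR,JPSSS} have the optimal order of rows, but run in near-linear time only for $k$ up to about $\sqrt n$. We know of no earlier near-linear time matrix for which Gaussian constants have been proved in the linear regime.

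This paper proves two things. First, we define a family of random matrices $A$ that includes $G$ and also matrices with multiplication time $O(n\log^6n)$. Whenever $k\log(en/k)=O(m)$, every member satisfies
\[
\xu(A)=E\xu(G)+o(\sqrt m),\qquad \xl(A)=E\xl(G)+o(\sqrt m)
\]
with probability tending to one. Hence \eqref{eq:sto} holds for the whole family, as does any other first-order estimate of the Gaussian constants (Theorem \ref{thm:fast}). Second, in the linear regime a modification $\tilde A$, costing $O(\log\log n)$ multiplications by $A$ and $A^T$, satisfies
\[
\xu(\tilde A)^2\le(E\xu(G))^2-\beta m+o(m),\qquad
\xl(\tilde A)^2\ge\frac{(E\xl(G))^2}{1-\beta}-o(m).
\]
It also satisfies explicit bounds that sharpen \eqref{eq:sto} further (Theorems \ref{thm:up} and \ref{thm:low}). We do not claim better bounds for the unmodified matrix $G$.

Several ingredients come from earlier work. Flattening a vector by a randomized Hadamard transform before applying a sparse matrix is the idea of Ailon and Chazelle \cite{AC}. Flattening all vectors at once in a larger dimension appears in \cite{Ind,LV}, and is combined with a sparse matrix in \cite{CCKW}. Stacked Hadamard transforms were analyzed by Cherapanamjeri and Nelson \cite{CN}, and Lemma \ref{lem:flat} is a variant of their result. Lindeberg's method for smoothed extrema is used in \cite{Cha,KM,OT}. Comparisons of Gaussian and orthogonal measurements appear in \cite{Tro,OH}. The new step is to flatten on both sides of the sparse matrix. Then the only term that needs an operator norm bound is a product of two small remainders.

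Section \ref{sec:fast} constructs $A$ and compares it with $G$. Section \ref{sec:up} constructs $\tilde A$ and lowers the bound on $\xu$. Section \ref{sec:low} lifts the bound on $\xl$, and Section \ref{sec:conc} concludes.

\section{Bounding $\xu$ and $\xl$ for fast matrices}\label{sec:fast}

In this section $1\le m\le n$ and $n$ is large. The letter $C$ denotes constants that do not depend on $k,m,n$ or on the parameter $d$ below. Put
\[
L=\log n,\qquad \eta_n=(\log L)^2/\sqrt L .
\]

\subsection{The matrices}

Let $N$ be the least power of two with $N\ge nL^5$. For $p\in\{m,n\}$, let $\bar p$ be the least power of two with $\bar p\ge p$, and put $D_p=N/\bar p$. Let $H_p$ consist of the first $p$ columns of the orthogonal Walsh--Hadamard matrix of order $\bar p$. Using independent $p\times p$ diagonal matrices $\Sigma_i$ of independent uniform signs, define
\[
U_p=\frac1{\sqrt{D_p}}\begin{bmatrix}H_p\Sigma_1\\ \vdots\\ H_p\Sigma_{D_p}\end{bmatrix}\in\R^{N\times p}.
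\]
This matrix has entries $\pm N^{-1/2}$ and orthonormal columns.

Choose $d\in[\log N,N]$. Let $B$ be the $N\times N$ matrix with entries $B_{ij}=\sqrt{N/d}\,\omega_{ij}\zeta_{ij}$. Here the $\omega_{ij}$ are Bernoulli variables with mean $d/N$, and the $\zeta_{ij}$ are either all uniform signs or all standard normals. These variables are independent of each other and of $U_m,U_n$. Our matrix is
\begin{equation}\label{eq:A}
A=U_m^TBU_n .
\end{equation}
If $d=N$ and the $\zeta_{ij}$ are normal, $A$ has exactly the law of $G$. If $d=\log N$, then by Lemma \ref{lem:B} below $B$ has $O(N\log N)$ nonzero entries with probability tending to one. In that case $A$ is described by $O(n\log^6n)$ numbers, and the fast Walsh--Hadamard transform applies $A$ or $A^T$ in $O(n\log^6n)$ operations.

\subsection{Probabilistic approach to comparing $A$ with $G$}

We use the following standard fact \cite[Theorems 5.6 and 6.10]{BLM}. If $\varphi$ is a convex $\ell$-Lipschitz function of independent uniform signs, or of independent standard normals, then
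\begin{equation}\label{eq:conc}
P(\varphi>E\varphi+u)\le e^{-u^2/(8\ell^2)},\qquad u>0.
\end{equation}

\begin{lemma}\label{lem:flat}
For $p\in\{m,n\}$ put $K_p=2\sqrt{L\log D_p}$ and $\eps_p=12L/\sqrt{D_p}$. With probability at least $1-n^{-2}$, every $x\in\R^p$ with $\|x\|\le1$ admits a decomposition
\[
U_px=f+r,\qquad \|f\|_\infty\le K_p/\sqrt N,\quad \|f\|\le1,\quad \|r\|\le\eps_p .
\]
\end{lemma}

\begin{proof}
Write $D=D_p$, $\kappa=\sqrt{2\log D}$ and $Q=[-\kappa/\sqrt N,\kappa/\sqrt N]^N$. Call $v\in\R^p$ \emph{$s$-flat} if it has exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. There are at most $(2n)^s$ such vectors.

Fix one of them. Each coordinate of $\sqrt N\,U_pv$ is a normalized sum of $s$ independent signs. By Hoeffding's inequality,
\[
E\dist(U_pv,Q)^2\le\int_0^\infty4u\,e^{-(\kappa+u)^2/2}\,du\le4e^{-\kappa^2/2}=4/D .
\]
The vector $U_pv$ is a linear function of the diagonals of the $\Sigma_i$, and this linear map has norm $(sD)^{-1/2}$. So $\dist(U_pv,Q)$ is convex and $(sD)^{-1/2}$-Lipschitz in the signs. By \eqref{eq:conc},
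\begin{equation}\label{eq:flat}
\dist(U_pv,Q)\le(2+\sqrt{40L})/\sqrt D
\end{equation}
except with probability $n^{-5s}$. Since $\sum_{s\ge1}(2n)^sn^{-5s}\le n^{-2}$, we may assume \eqref{eq:flat} for all flat vectors.

Now let $\|x\|\le1$. Let $x_1^*\ge\dots\ge x_p^*$ be the magnitudes of its entries and put $x_{p+1}^*=0$. Then $x=\sum_sa_sv_s$, where $v_s$ is $s$-flat and $a_s=\sqrt s\,(x_s^*-x_{s+1}^*)\ge0$. Moreover,
\[
\sum_sa_s=\sum_sx_s^*(\sqrt s-\sqrt{s-1})\le\Big(\sum_{s\le p}\frac1s\Big)^{1/2}\le\sqrt{2L}.
\]
Hence $U_px$ is within distance $\sqrt{2L}(2+\sqrt{40L})/\sqrt D\le\eps_p$ of the cube $\sqrt{2L}\,Q$. Let $f$ be the nearest point of this cube. It is obtained by clipping coordinates, so $\|f\|\le\|U_px\|\le1$.
\end{proof}

\begin{lemma}\label{lem:B}
With probability at least $1-3N^{-2}$, every row and column of $(\omega_{ij})$ has at most $6d$ ones, and $\|B\|\le C\sqrt N$.
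\end{lemma}

\begin{proof}
A row or column sum $Y$ has $Ee^Y\le e^{(e-1)d}$, so $P(Y>6d)\le e^{-4d}\le N^{-4}$. Take a union bound, and condition on a pattern $\omega$ for which all these sums are at most $6d$.

By \cite[Theorem 3.1]{BvH}, an $N\times N$ matrix with independent entries $b_{ij}g_{ij}$, where the $g_{ij}$ are standard normal, has expected norm at most
\[
C\Big(\max_i\|b_{i\cdot}\|+\max_j\|b_{\cdot j}\|+\max_{i,j}|b_{ij}|\sqrt{\log N}\Big).
\]
By Jensen's inequality the same holds for signs, with an extra factor $\sqrt{\pi/2}$. Thus $E(\|B\|\mid\omega)\le C\sqrt N$. The norm is convex and $\sqrt{N/d}$-Lipschitz in $\zeta$. By \eqref{eq:conc}, it exceeds its conditional mean by $4\sqrt N$ with probability at most $e^{-2d}\le N^{-2}$.
\end{proof}

The next lemma is the main comparison. It makes no use of sparsity of the test vectors.

\begin{lemma}\label{lem:main}
Fix $C_1\ge1$. Let $\mathcal I,\mathcal J$ be finite nonempty sets with $\log(2|\mathcal I||\mathcal J|)\le\Lambda:=C_1m\log L$. For $(a,b)\in\mathcal I\times\mathcal J$, let $x_{ab}\in\R^n$ and $y_{ab}\in\R^m$ be deterministic vectors of norm at most one, and let $\psi_{ab}\in\R$. Define
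\[
F(X)=\min_{a\in\mathcal I}\max_{b\in\mathcal J}\big(y_{ab}^TXx_{ab}+\psi_{ab}\big).
\]
For $n\ge n_0(C_1)$, with probability at least $1-Cn^{-2}-Ce^{-\eta_n^2m/2}$,
\[
|F(A)-EF(G)|\le C\eta_n\sqrt m .
\]
\end{lemma}

\begin{proof}
Condition on $U_m,U_n$ satisfying Lemma \ref{lem:flat}. Write $U_nx_{ab}=f_{ab}+r_{ab}$ and $U_my_{ab}=f'_{ab}+r'_{ab}$. For an $N\times N$ matrix $M$ put
\[
Y_{ab}(M)=(f'_{ab})^TMf_{ab}+\psi_{ab},\qquad F^\flat(M)=\min_a\max_bY_{ab}(M).
\]
Let $\Gamma$ be an independent $N\times N$ standard Gaussian matrix.

\emph{Step 1: parameters.} Set $t=(\Lambda dN)^{1/4}/(K_mK_n)$. We have $L^5/2\le D_n\le2L^5$, $D_m\ge D_n$ and $mD_m\le N\le2mD_m$. In particular $1\le K_p\le CL$ and $\eps_p\le CL^{-3/2}$. Since $D^{-1/4}\sqrt{\log D}$ decreases for large $D$, we also have $K_mN^{-1/4}\le Cm^{-1/4}L^{-3/4}\sqrt{\log L}$. Together with $K_n\le C\sqrt{L\log L}$ and $d\ge L$, this gives
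\begin{equation}\label{eq:par}
\begin{gathered}
\eps_m\eps_n\sqrt N\le C\sqrt{m/L},\qquad
\sqrt\Lambda\,(K_m\eps_n+K_n\eps_m)\le C\sqrt{\Lambda/L},\\
\Lambda/t=K_mK_n\Lambda^{3/4}(dN)^{-1/4}\le C\sqrt{m/L}\,(\log L)^{7/4}.
\end{gathered}
\end{equation}
For large $n$ all three quantities are at most $\eta_n\sqrt m$. It follows that $t\ge\Lambda/(\eta_n\sqrt m)\ge\eta_n\sqrt m$.

\emph{Step 2: removing the remainders.} Omitting the indices $a,b$, we have
\[
y^TAx-(f')^TBf=(f')^TBr+(r')^TBf+(r')^TBr .
\]
On the event of Lemma \ref{lem:B}, the last term has absolute value at most $C\eps_m\eps_n\sqrt N$. Given a pattern $\omega$ with row and column sums at most $6d$, the first term is sub-Gaussian with variance proxy
\[
\frac Nd\sum_jr_j^2\sum_i\omega_{ij}(f_i')^2\le6K_m^2\eps_n^2 .
\]
Likewise the second has variance proxy at most $6K_n^2\eps_m^2$. A union bound over $(a,b)$ and \eqref{eq:par} show that
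\begin{equation}\label{eq:remB}
|F(A)-F^\flat(B)|\le C\eta_n\sqrt m
\end{equation}
except with probability $3N^{-2}+2e^{-\Lambda}$.

On the Gaussian side, $U_m^T\Gamma U_n$ has the law of $G$. The matrix $(U_my)(U_nx)^T-f'f^T$ has Frobenius norm at most $\eps_m+\eps_n$. The usual bound on the expected maximum of Gaussian variables therefore gives
\begin{equation}\label{eq:remG}
|EF(G)-EF^\flat(\Gamma)|\le\sqrt{2\Lambda}\,(\eps_m+\eps_n)\le C\eta_n\sqrt m .
\end{equation}

\emph{Step 3: smoothing.} Define
\[
F_t(M)=-\frac1t\log\sum_a\Big(\sum_be^{tY_{ab}(M)}\Big)^{-1}.
\]
Then $|F_t-F^\flat|\le\Lambda/t$, and $F_t$ is $1$-Lipschitz in the Frobenius norm. The coefficient of any entry $M_{ij}$ in any $Y_{ab}$ has absolute value at most $w:=K_mK_n/N$.

The $l$-th differential of $z\mapsto\log\sum_ie^{z_i}$ in directions $v_1,\dots,v_l$ is a joint cumulant. It is therefore bounded by $C_l\prod_j\|v_j\|_\infty$, whatever the number of summands. Applying this to the inner and outer sums and using the chain rule, we get
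\begin{equation}\label{eq:der}
|\partial_{ij}F_t|\le w,\qquad |\partial_{ij}^lF_t|\le Ct^{l-1}w^l\quad(l=2,3,4).
\end{equation}

\emph{Step 4: replacing the entries.} Let $|s|\le t$. Freeze all entries of $M$ except $M_{ij}=z$, and put $\varphi(z)=e^{sF_t(M)}$. By \eqref{eq:der},
\[
|\varphi^{(4)}(z)|\le C|s|t^3w^4e^{tw|z|}\varphi(0),\qquad \varphi(z)\ge e^{-tw|z|}\varphi(0).
\]
Note that $tw\le tw\sqrt{N/d}=(\Lambda/(dN))^{1/4}\le1$. Hence $EZ^4e^{tw|Z|}\le CN/d$ for both $Z=B_{ij}$ and $Z=\Gamma_{ij}$, and $\varphi(0)\le CE\varphi(\Gamma_{ij})$. The two variables have the same first three moments, so Taylor's formula gives
\[
E\varphi(B_{ij})\le\big(1+C|s|t^3w^4N/d\big)\,E\varphi(\Gamma_{ij}).
\]
Replace the $N^2$ entries one at a time, and note that $t^3w^4N^3/d=\Lambda/t$. With $\mu=EF_t(\Gamma)$ we obtain
\[
Ee^{s(F_t(B)-\mu)}\le e^{C|s|\Lambda/t}\,Ee^{s(F_t(\Gamma)-\mu)}\le e^{C|s|\Lambda/t+s^2/2}.
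\]
The last inequality is Gaussian concentration \cite[Theorem 5.5]{BLM}. By Step 1 we may take $s=\pm\eta_n\sqrt m$. Markov's inequality then gives
\[
P\big(|F_t(B)-\mu|>C\Lambda/t+\eta_n\sqrt m\big)\le2e^{-\eta_n^2m/2}.
\]
Combining this with \eqref{eq:remB}, \eqref{eq:remG} and $|F_t-F^\flat|\le\Lambda/t\le\eta_n\sqrt m$ proves the lemma.
\end{proof}

Applying the lemma to nets gives the first main result.

\begin{theorem}[Gaussian constants for fast matrices]\label{thm:fast}
Fix $C_0$, let $A$ be as in \eqref{eq:A}, and let $1\le k\le n$ satisfy $k\log(en/k)\le C_0m$. For large $n$, with probability at least $1-Cn^{-2}-Ce^{-\eta_n^2m/2}=1-o(1)$,
\begin{equation}\label{eq:univ}
|\xu(A)-E\xu(G)|+|\xl(A)-E\xl(G)|\le C\sqrt m\,\frac{(\log\log n)^2}{\sqrt{\log n}} .
\end{equation}
In the linear regime, both bounds in \eqref{eq:sto} hold with $A$ in place of $G$, in expectation and in probability.
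\end{theorem}

\begin{proof}
Let $\theta=1/L$. Choose a $\theta$-net of size at most $(3/\theta)^k$ in the unit sphere of each $k$-dimensional coordinate subspace, and let $\mathcal X$ be their union. Let $\mathcal Y$ be a $\theta$-net of the unit sphere of $\R^m$ of size at most $(3/\theta)^m$. Then $\log(2|\mathcal X||\mathcal Y|)\le Cm\log L$. Put
\[
F_u(X)=\max_{x\in\mathcal X}\max_{y\in\mathcal Y}y^TXx,\qquad
F_l(X)=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}y^TXx .
\]
Lemma \ref{lem:main} applies to both, with $\mathcal I$ a singleton for $F_u$. Approximating each sparse vector within its own coordinate subspace shows that, for every matrix,
\[
(1-\theta)^2\xu\le F_u\le\xu,\qquad |F_l-\xl|\le\theta\,\xu .
\]
We have $EF_u(G)\le C\sqrt{m\log L}$, and on the event of Lemma \ref{lem:main} the same bound holds for $F_u(A)$. All net errors are therefore at most $C\sqrt{m\log L}/L$, which proves \eqref{eq:univ}. The failure probability tends to zero because $m\ge L/C_0$.

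In the linear regime the failure probability is $O(n^{-2})$. Since $E\|A\|^2\le E\|A\|_F^2=mn$, the Cauchy--Schwarz inequality shows that the failure event contributes $O(1)$ to either expectation. The last assertion now follows from \eqref{eq:sto}.
\end{proof}

\begin{corollary}[Optimal order of rows at every sparsity]\label{cor:rip}
There is an absolute constant $C_2$ with the following property. Fix $\delta\in(0,1)$ and suppose $m=\lceil C_2\delta^{-2}k\log(en/k)\rceil\le n$. There is a random $m\times n$ matrix $\Phi$ such that, with probability tending to one as $n\to\infty$, we have $|\|\Phi x\|^2-1|\le\delta$ for all $x\in\Sric$, and $\Phi$ can be applied in time
\[
O\big(\min\{n\log^6n,\ n\log n+m\log^{11}n\}\big).
\]
\end{corollary}

\begin{proof}
For the first time bound take $p=n$ and $R=I$. For the second take $p=\lceil mL^5\rceil$, and let $R$ consist of $p$ independent uniformly chosen rows of $\sqrt{\bar n/p}\,H_n$. By \cite[Theorem 12.31]{FR}, if $p\ge C\delta_0^{-2}k\log^4\bar n$, then $|\|Rx\|^2-1|\le\delta_0$ on $\Sric$ with probability at least $1-\bar n^{-\log^3\bar n}$. In either case we may thus condition on an $R$ with $\|Rx\|=1+o(1)$ uniformly on $\Sric$.

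Let $A'$ be an independent $m\times p$ matrix of the form \eqref{eq:A} with $d=\log N$. Then $\Phi=A'R/\sqrt m$ has the stated cost. Let $\mathcal X$ be a union of $1/4$-nets of the $k$-dimensional coordinate spheres, with $\log|\mathcal X|\le4k\log(en/k)$, and put $v_x=Rx/\|Rx\|$. For an $m\times p$ Gaussian matrix $G'$ and $C_2$ large, Gaussian concentration gives
\[
E\max_{x\in\mathcal X}\big|\|G'v_x\|-\sqrt m\big|\le1+\sqrt{2\log(2|\mathcal X|)}\le\delta\sqrt m/10 .
\]
Apply Lemma \ref{lem:main}, with $p$ in place of $n$, to the maximum and the minimum over $x\in\mathcal X$ of $\max_yy^TA'v_x$, where $y$ ranges over a $(1/\log p)$-net of the sphere. As $\log p\le2L\le2m$, the failure probability tends to zero. We obtain $|\|\Phi x\|-1|\le\delta/10+o(1)$ on $\mathcal X$, and so $|\|\Phi x\|^2-1|\le\delta/2$ there. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net, which completes the proof.
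\end{proof}

\section{Lowering the bounds on $\xu$}\label{sec:up}

From now on we work in the linear regime.

\subsection{Orthogonalizing the rows}

For an $m\times n$ matrix $X$ of full rank put $\hat X=\sqrt n\,(XX^T)^{-1/2}X$. Then $\hat X\hat X^T=nI$, so $\|\hat X\|_F^2=mn=E\|G\|_F^2$ and the normalization is unchanged. To keep multiplication fast, we replace the inverse square root by a polynomial:
\begin{equation}\label{eq:At}
\tilde A=q(AA^T/n)\,A,\qquad
q(s)=\frac12\sum_{j=0}^{\lceil\log L\rceil}\binom{2j}{j}4^{-j}\Big(1-\frac s4\Big)^j .
\end{equation}
When $d=\log N$, Horner's rule applies $\tilde A$ in time $O(n\log^6n\log\log n)$.

\begin{lemma}\label{lem:orth}
Both $(\xu(\tilde A)-E\xu(\hat G))/\sqrt m$ and $(\xu(\hat G)-E\xu(\hat G))/\sqrt m$ tend to zero in probability. The same holds for $\xl$.
\end{lemma}

\begin{proof}
Let $\sigma=(1-\sqrt\alpha)/2$. Call $X$ \emph{regular} if its $m$ singular values lie in $[\sigma\sqrt n,2\sqrt n]$. The extreme singular values are $\max_y\max_xy^TXx$ and $\min_y\max_xy^TXx$, over unit vectors. For $G$ their means lie in $[\sqrt n-\sqrt m,\sqrt n+\sqrt m]$ \cite{Gor}. Since $n=O(m)$, the net argument of Theorem \ref{thm:fast} applies to the full spheres. Hence $A$ and $G$ are regular with probability tending to one.

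The polynomial $q$ is a partial sum of the Taylor series of $s^{-1/2}$ at $4$, which converges uniformly on $[\sigma^2,4]$. So $\|\tilde A-\hat A\|=o(\sqrt n)$ for regular $A$, and it suffices to treat $\hat A$.

Let $X$ be regular, and let $\Pi$ be the orthogonal projection onto its row space. Then $\|\hat Xx\|=\sqrt n\|\Pi x\|$. For a unit vector $x$ and any $z$,
\[
\|Xz\|+\sigma\sqrt n\|x-z\|\ge\sigma\sqrt n\big(\|\Pi z\|+\|x-z\|\big)\ge\sigma\sqrt n\|\Pi x\|,
\]
with equality at $z=x-\Pi x$. Therefore
\begin{equation}\label{eq:varl}
\sigma\,\xl(\hat X)=\min_{\|z\|\le1}\max_{\|y\|\le1}\big(y^TXz+\sigma\sqrt n\dist(z,\Sric)\big).
\end{equation}
Also $\sigma\sqrt n\,\Pi x=X^Ty$ for some $y$ with $\|y\|\le1$. Thus $\min_{\|y\|\le1}\|X^Ty-\sigma\sqrt n\,x\|=\sigma\sqrt n\|x-\Pi x\|$, which gives
\begin{equation}\label{eq:varu}
\sigma\sqrt{n-\xu(\hat X)^2}=\min_{x\in\Sric,\ \|y\|\le1}\ \max_{\|z\|\le1}\big(y^TXz-\sigma\sqrt n\,x^Tz\big).
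\end{equation}

For regular $X$, both objectives are $3\sqrt n$-Lipschitz in each variable. Restricting the variables to $(1/L)$-nets changes the values by $o(\sqrt n)$, and these nets have log-cardinality $O(m\log L)$. Lemma \ref{lem:main} applies to the restricted problems, for $A$ and also for $G$, which belongs to the family \eqref{eq:A}. So with probability tending to one, each left side in \eqref{eq:varl} and \eqref{eq:varu} is within $o(\sqrt n)$ of a deterministic number that is the same for $X=A$ and $X=G$. Since $\xu(\hat G)$ and $\xl(\hat G)$ lie in $[0,\sqrt n]$, they may be centered at their means.
\end{proof}

\subsection{Probabilistic approach to lowering the bounds}

It remains to compare $\hat G$ with $G$. The law of $G$ is invariant under right multiplication by orthogonal matrices. Hence, given $GG^T$, the rows of $\hat G/\sqrt n$ form a uniformly distributed orthonormal system, and $\hat G$ is independent of $GG^T$. Also $G^TG=\hat G^T(GG^T)\hat G/n$. Let $Z$ be an independent $n\times m$ standard Gaussian matrix and put
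\[
G^\circ=Z\hat G/\sqrt n .
\]
Then $(G^\circ)^TG^\circ$ has the law of $G^TG$, so the constants of $G^\circ$ and $G$ have the same law.

Let $J$ be a set of $k$ columns chosen as a function of $\hat G$. Take a singular value decomposition $\hat G_J=\sum_{j=1}^ks_ju_jv_j^T$. Almost surely $\sqrt n\ge s_1\ge\dots\ge s_k>0$. Then
\begin{equation}\label{eq:svd}
\sqrt n\,G^\circ_J=\sum_{j=1}^ks_jz_jv_j^T,
\end{equation}
where the $z_j=Zu_j$ are independent standard Gaussian vectors in $\R^n$, independent of $\hat G$.

Choose $J$ so that $s_1=\xu(\hat G)$. Applying the transpose of \eqref{eq:svd} to $z_1/\|z_1\|$ gives
\[
n\,\xu(G^\circ)^2\ge\xu(\hat G)^2\|z_1\|^2+T,\qquad T=\sum_{j=2}^ks_j^2g_j^2 .
\]
Here the $g_j=z_j^Tz_1/\|z_1\|$ are independent standard normals, independent of $(\hat G,z_1)$.

Each $\|\hat Ge_i\|^2/n$ has the beta law with parameters $m/2$ and $(n-m)/2$. By chi-square tail bounds and a union bound, all columns of $\hat G$ have squared norm $(1+o(1))m$ with probability tending to one. On that event, $E(T\mid\hat G)=\|\hat G_J\|_F^2-s_1^2=(1+o(1))km$. The conditional variance of $T$ is at most $2kn^2=o(k^2m^2)$. Thus $T/(nm)\to\beta$ in probability.

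Put $a_n=E\xu(\hat G)/\sqrt m$, which is bounded. By Lemma \ref{lem:orth}, there is an event of probability $1-o(1)$, independent of $z_1$, on which
\begin{equation}\label{eq:keyu}
\frac{\xu(G^\circ)^2}{m}\ge\big(a_n^2-o(1)\big)\frac{\|z_1\|^2}{n}+\beta-o(1).
\end{equation}
We use this inequality both for typical and for exponentially unlikely values of $\|z_1\|$. Write $\phi(\rho)=\rho-1-\log\rho$.

\begin{theorem}[$\xu$: lowered upper bound]\label{thm:up}
Let $\tilde A$ be as in \eqref{eq:At}, in the linear regime. Fix $c>0$, $\rho\ge1$ and $\epsilon>0$. With probability tending to one,
\begin{align}
\frac{\xu(\tilde A)^2}{m}&\le\frac{(E\xu(G))^2}{m}-\beta+\epsilon,\label{eq:up1}\\
\frac{\xu(\tilde A)^2}{m}&\le\min\Big\{\frac1\alpha,\ \frac1\rho\Big[\Big(\xi^+(c)+\frac{\phi(\rho)}{2c\sqrt\alpha}\Big)^2-\beta\Big]\Big\}+\epsilon.\label{eq:up2}
\end{align}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:orth} it suffices to bound $a_n^2$. We have $\|z_1\|^2/n\to1$ in probability, and $\xu(G)$ has variance at most one because it is $1$-Lipschitz in $G$. So \eqref{eq:keyu} implies \eqref{eq:up1}.

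By Cram\'er's theorem, $P(\|z_1\|^2\ge\rho n)=e^{-n\phi(\rho)/2+o(n)}$. The independence in \eqref{eq:keyu} therefore gives
\[
\frac1n\log Ee^{c\sqrt n\,\xu(G)}\ge c\sqrt\alpha\sqrt{\rho a_n^2+\beta}-\frac{\phi(\rho)}2-o(1).
\]
Compare this with \eqref{eq:mgf} and solve for $a_n^2$. Together with $a_n^2\le n/m$, this proves \eqref{eq:up2}.
\end{proof}

\subsection{Numerical results -- upper bound}

At $\rho=1$, \eqref{eq:up2} already lowers the square of Stojnic's bound by $\beta$. Table \ref{tab:up} shows the effect of larger $\rho$. The values of $c$ and $\xi^+(c)$ are taken from \cite{Sto}, and we did not optimize $c$ again. The last column is the square root of the bound in \eqref{eq:up2}, rounded up.

\begin{table}[ht]
\centering
\caption{Asymptotic upper bounds on $\xu/\sqrt m$}\label{tab:up}
\begin{tabular}{||c|c|c|c||c|c||}\hline\hline
$\alpha$&$\beta/\alpha$&$c$&$\rho$&$\xi^+(c)$, for $G$ and $A$&for $\tilde A$\\ \hline\hline
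0.1&0.1&0.2577&1.16&1.8525&1.784\\ \hline
0.1&0.3&0.2893&1.22&2.3338&2.213\\ \hline
0.1&0.5&0.2833&1.25&2.6190&2.469\\ \hline
0.3&0.1&0.3596&1.37&1.7602&1.617\\ \hline\hline
\end{tabular}
\end{table}

\section{Lifting the bounds on $\xl$}\label{sec:low}

\subsection{Probabilistic approach to lifting the bounds}

Return to \eqref{eq:svd}, now choosing $J$ so that $s_k=\xl(\hat G)$. Let $z^\perp$ be the component of $z_k$ orthogonal to $z_1,\dots,z_{k-1}$. Since all $s_j$ are positive, there is a vector $x=v_k+\sum_{j<k}\lambda_jv_j$ with $\sqrt n\,G^\circ_Jx=s_kz^\perp$. It has $\|x\|\ge1$, so
\begin{equation}\label{eq:keyl}
\xl(G^\circ)\le\xl(\hat G)\,\frac{\|z^\perp\|}{\sqrt n}.
\end{equation}
The variable $\|z^\perp\|^2$ is chi-square with $n-k+1$ degrees of freedom and is independent of $\hat G$.

\begin{theorem}[$\xl$: lifted lower bound]\label{thm:low}
Let $\tilde A$ be as in \eqref{eq:At}, in the linear regime. Fix $c>0$, $0<\rho\le1$ and $\epsilon>0$. With probability tending to one,
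\begin{align}
\frac{\xl(\tilde A)}{\sqrt m}&\ge\frac{1}{\sqrt{1-\beta}}\,\frac{E\xl(G)}{\sqrt m}-\epsilon,\label{eq:low1}\\
\frac{\xl(\tilde A)}{\sqrt m}&\ge\frac1{\sqrt{(1-\beta)\rho}}\Big(\xi^-(c)-\frac{(1-\beta)\phi(\rho)}{2c\sqrt\alpha}\Big)-\epsilon.\label{eq:low2}
\end{align}
\end{theorem}

\begin{proof}
Put $b_n=E\xl(\hat G)/\sqrt m$. By Lemma \ref{lem:orth}, both $\xl(\tilde A)/\sqrt m$ and $\xl(\hat G)/\sqrt m$ equal $b_n+o(1)$ with probability tending to one. We have $\|z^\perp\|^2/n\to1-\beta$ in probability, and $\xl(G)$ has variance at most one. So \eqref{eq:keyl} implies \eqref{eq:low1}.

By Cram\'er's theorem, $P(\|z^\perp\|^2\le\rho(n-k+1))=e^{-n(1-\beta)\phi(\rho)/2+o(n)}$. By \eqref{eq:keyl} and independence,
\[
\frac1n\log Ee^{-c\sqrt n\,\xl(G)}\ge-c\sqrt\alpha\,b_n\sqrt{(1-\beta)\rho}-\frac{(1-\beta)\phi(\rho)}2-o(1).
\]
Comparing with \eqref{eq:mgf} and solving for $b_n$ proves \eqref{eq:low2}.
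\end{proof}

For $\beta<\alpha$, the quantity $E\xl(G)/\sqrt m$ is bounded away from zero \cite{BCT}. The gain in \eqref{eq:low1} is therefore strict throughout the linear regime.

\subsection{Numerical results -- lower bound}

Table \ref{tab:low} evaluates \eqref{eq:low2}, rounded down. Again $c$ and $\xi^-(c)$ are taken from \cite{Sto}.

\begin{table}[ht]
\centering
\caption{Asymptotic lower bounds on $\xl/\sqrt m$}\label{tab:low}
\begin{tabular}{||c|c|c|c||c|c||}\hline\hline
$\alpha$&$\beta/\alpha$&$c$&$\rho$&$\xi^-(c)$, for $G$ and $A$&for $\tilde A$\\ \hline\hline
0.1&0.1&0.7827&0.93&0.2882&0.294\\ \hline
0.5&0.1&1.1883&0.70&0.3618&0.404\\ \hline
0.9&0.1&1.2982&0.55&0.3969&0.483\\ \hline
0.9&0.3&2.8334&0.50&0.1599&0.221\\ \hline\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

The bounds \eqref{eq:sto} do not require $mn$ independent entries. A sparse matrix placed between two stacks of Hadamard transforms has the Gaussian restricted isometry constants to first order. Approximately orthogonalizing its rows improves both constants strictly and keeps the multiplication time near-linear.

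Theorems \ref{thm:up} and \ref{thm:low} are also relevant to ordinary Gaussian measurements. For regular $A$, the matrices $\tilde A$ and $A$ have the same kernel, so noiseless $\ell_1$-minimization gives the same output for both. Taking $A=G$, any restricted isometry condition for exact recovery may be checked with the improved constants.

The results are asymptotic. The error in \eqref{eq:univ} decays slowly, and we have not optimized the powers of $\log n$. We do not know whether time $O(n\log n)$ suffices in the linear regime.

\end{document}
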